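# Parameter Drift without Noise in Discrete-time Signed-power Concurrent Learning: Worst-case Error and Closed-loop Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much harm exact current measurements can do to the signed-power finite-time concurrent learning law of Tatari, Panayiotou and Polycarpou. For an exact model with at least two basis functions and a fixed full-rank memory stack, the worst ultimate parameter error over all regressors with a given increment bound is determined for all gains, up to factors depending only on the exponent and the conditioning of the stack. As the product of the increment bound and the current-to-memory gain ratio grows, the error is obtained with its exact leading constant, and it exceeds the chattering amplitude by an unbounded factor. Feedback can also generate harmful regressors. For scalar plants with nonvanishing input gain and a nondegenerate smooth basis, certainty-equivalence regulation with an unfiltered regressor and no memory term has an unbounded signal for almost every initial condition, at every learning rate. For a class of two-parameter plants and almost every initial condition in an explicit region, the divergence rate and the asymptotic error left by a weak memory term are computed.

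## I. Introduction

Concurrent learning identifies a system by replaying recorded data alongside the current measurement [2], [3]. A rank condition on the record then takes the place of persistence of excitation (PE), and no excitation is asked of the current regressor. This freedom rests on a simple fact: under the normalized gradient law with an admissible gain, an exact measurement never increases the parameter error [4]. The classical examples of parameter drift therefore require a disturbance [5].

In continuous time, the same fact holds when the prediction error is replaced by a signed fractional power of itself, a common device in finite-time estimation [6], [7]. Tatari, Panayiotou and Polycarpou [1] brought this device to discrete time in their second finite-time concurrent learning (FTCL) method. Their law gives separate weights to current and recorded data. It is intended to work under any controller, and their simulations give the current data the larger weight in order to avoid chattering.

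Exact finite-time convergence is possible in discrete time by other constructions [8], [9]. Explicit signed-power iterations, however, overshoot. For time-invariant homogeneous systems they are known to reach a neighborhood of the origin [10], and for discretized terminal sliding modes the steady motion is known to have period two [11]. Related boundedness theorems exist for relaxation methods driven by finitely many vectors [12]. These results do not determine how the overshoot interacts with a moving regressor and a memory stack. The following question appears not to have been studied: *how far from the true parameters can exact current data push the FTCL estimate?*

The contributions, all for exact models, are as follows.

1. For a fixed full-rank stack and at least two basis functions, the worst ultimate error is determined up to constants for all gains. It is determined asymptotically exactly when the moving current data dominate the memory. In that limit, a small two-periodic ripple attains the worst case from almost every fixed initial error.
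2. For scalar plants satisfying Assumption 1 below, certainty-equivalence regulation with an unfiltered regressor and no memory term has an unbounded signal for almost every initial condition.
3. For two-parameter plants of this kind with a bounded nonvanishing drift basis function, and almost all initial conditions in an explicit region, the divergence rate is found. So is the level at which a weak memory term stops the divergence.

Several earlier ideas are used. The Lyapunov function for constant regressors adapts the potential of Long and Narayanan [13]; a clipped version of it is introduced here for moving regressors. Bartlett, Long and Bousquet [14] removed an oscillation by alternating signs and showed that it drives a slow drift in sharpness-aware minimization. The orthogonality of estimate and update under certainty-equivalence regulation comes from Becker, Kumar and Wei [15]. The slow–fast and stable-manifold arguments follow standard patterns and are given in full.

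*Notation.* $\|\cdot\|$ is the Euclidean norm, $r_+=\max\{r,0\}$, and $a\sim b$ means $a/b\to1$. The exponent $\alpha\in(0,1)$, called $\gamma_1$ in [1], is fixed, and $\psi(r)=|r|^\alpha\operatorname{sign}(r)$ acts componentwise. "Null" and "almost every" refer to Lebesgue measure.

## II. Problem Formulation and Preliminaries

### A. Preliminaries

**Definition 1.** A stack $\bar d_1,\dots,\bar d_P\in\mathbb R^N$ satisfies the *rank condition* if it spans $\mathbb R^N$. For such a stack, let
$$
\Phi(y)=\sum_{i=1}^P\bar d_i\,\psi(\bar d_i^Ty),\qquad
\sigma=\min_{\|y\|=1}y^T\Phi(y),\qquad
\bar\sigma=\max_{\|y\|=1}y^T\Phi(y). \tag{1}
$$
Let $v$ be a minimizer and $\bar v$ a maximizer. The conditioning of the stack is $Q=\bar\sigma/\sigma$.

The next two lemmas are proved in the Appendix.

**Lemma 1.** One has $\Phi(v)=\sigma v$ and $\Phi(\bar v)=\bar\sigma\bar v$. For all $y\ne y'$,
$$
y^T\Phi(y)\ge\sigma\|y\|^{1+\alpha},\quad
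\|\Phi(y)\|\le\bar\sigma\|y\|^\alpha,\quad
\|\Phi(y)-\Phi(y')\|\le2\bar\sigma\|y-y'\|^\alpha, \tag{2}
$$
$$
(y-y')^T(\Phi(y)-\Phi(y'))\ge\frac{\alpha\sigma}{Q}\,\frac{\|y-y'\|^2}{(\|y\|+\|y'\|)^{1-\alpha}}. \tag{3}
$$

**Lemma 2.** Suppose that $s_{k+1}=b_k\psi(s_k)-s_k$, where $b_k\to2$, and that $s_k\neq0$ for all $k$. Then $s_k\to1$ or $s_k\to-1$.

Write $F(s)=2\psi(s)-s$, and let $\mathcal Z$ be the set of points that some iterate of $F$ sends to zero. This set is symmetric. It is countable because $F$ has three strictly monotone branches.

### B. Problem Formulation

As in [1], the plant has state $x\in\mathbb R^n$ and dynamics
$$
x(k+1)=f(x(k))+g(x(k))u(k)=\Theta^{*T}z(x(k),u(k)). \tag{4}
$$
The regressor $z=[\varphi^T(x),\,u^T\chi^T(x)]^T$ has dimension $N=p+q$, where $\varphi$ and $\chi$ contain the basis functions for $f$ and $g$. Equality in (4) means that the minimum functional approximation error is zero, which is assumed throughout. The filtered and normalized regressor is
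$$
\bar d=\frac{d}{1+\|d\|^2+\|l\|^2},\qquad
d(k+1)=c\,d(k)+z(x(k),u(k)),\qquad l(k+1)=c\,l(k)+c\,x(k), \tag{5}
$$
with $|c|<1$. Thus $\|\bar d(k)\|\le1/2$. Every sequence in this ball can occur, for instance with $c=0$ and a plant that is a linear combination of $N$ inputs.

With $\tilde\Theta=\hat\Theta-\Theta^*$, FTCL Method 2 of [1] is
$$
\hat\Theta(k+1)=\hat\Theta(k)-\bar\gamma\Big[\bar\xi_G\,\bar d(k)\,\psi\big(\bar d^T(k)\tilde\Theta(k)\big)+\bar\xi_C\sum_{i=1}^P\bar d_i\,\psi\big(\bar d_i^T\tilde\Theta(k)\big)\Big]. \tag{6}
$$
The arguments of $\psi$ are the measured prediction errors. The columns evolve separately, so it is enough to study one column $\hat\theta_k$, with true value $\theta$ and error $y_k=\hat\theta_k-\theta$. The stack is fixed and satisfies the rank condition.

The first objective is to find, for $0\le\omega\le1$,
$$
E(\omega)=\sup\Big\{\limsup_{k\to\infty}\|y_k\|:\ y_0\in\mathbb R^N,\ \|\bar d(k)\|\le\tfrac12,\ \|\bar d(k+1)-\bar d(k)\|\le\omega\Big\}. \tag{7}
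$$
The case $\omega=0$ is that of a constant regressor, while $\omega=1$ places no restriction on the increments. The second objective is to decide whether large errors also occur when the regressor is produced by an ordinary adaptive controller.

## III. Error Dynamics and the Drift Mechanism

*Prescribed regressors.* Put $a_k=2\bar d(k)$, $\mu=2^{-1-\alpha}\bar\gamma\bar\xi_G$ and $\nu=\bar\gamma\bar\xi_C$. Then
$$
y_{k+1}=y_k-\mu\,a_k\psi(a_k^Ty_k)-\nu\,\Phi(y_k),\qquad\|a_k\|\le1. \tag{8}
$$
Define the gain ratio and two chattering amplitudes by
$$
\kappa=\frac{\mu}{\nu\sigma},\qquad A=\Big(\frac\mu2\Big)^{\frac1{1-\alpha}},\qquad R=\Big(\frac{\mu+\nu\bar\sigma}{2}\Big)^{\frac1{1-\alpha}}, \tag{9}
$$
and set
$$
t=\min\Big\{(\kappa\omega^{1+\alpha})^{\frac1\alpha},\ \frac{1-\alpha}{2\alpha}\Big\},\qquad
\epsilon=\Big(\frac{t^\alpha}{\kappa}\Big)^{\frac1{1+\alpha}},\qquad
\rho=\frac{A\,(\kappa t)^{\frac1{1+\alpha}}}{(1+t)^{\frac1{1-\alpha}}}. \tag{10}
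$$
Since $\epsilon\le\omega$, for any unit vector $w\perp v$ the regressor
$$
a_k=\sqrt{1-\epsilon^2}\;w+(-1)^k\epsilon\,v \tag{11}
$$
is admissible in (7).

Dividing $y_k$ by $A$ leaves $\kappa$ unchanged and reduces (8) to the case $\mu=2$, $A=1$. In these units, $s_*=(1+t)^{-1/(1-\alpha)}$ satisfies
$$
s_*^\alpha-s_*=ts_*=\epsilon\rho,\qquad 2\epsilon s_*^\alpha=\nu\sigma\rho^\alpha. \tag{12}
$$
These identities motivate (10). If the prediction error and the ripple both alternate in sign, their product pushes the estimate steadily along $v$. The first identity describes an oscillation of amplitude $s_*$ in the presence of a bias $\rho v$. The second says that the memory term balances the push at that bias.

*Regressors generated by feedback.* Let the state and input be scalar, let $c=0$, and write $x_k=x(k)$, $u_k=u(k)$ and $z_k=d(k)=z(x_{k-1},u_{k-1})$. The estimate $\hat\theta_{k+1}=[\hat\theta_{f,k+1}^T,\hat\theta_{g,k+1}^T]^T$ is available at time $k$. The certainty-equivalence regulator
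$$
u_k=-\frac{\hat\theta_{f,k+1}^T\varphi(x_k)}{\hat\theta_{g,k+1}^T\chi(x_k)} \tag{13}
$$
sets the predicted next state to zero. With $\Gamma(z)=\bar\gamma\bar\xi_G(1+\|z\|^2)^{-1-\alpha}$, the loop satisfies, for $k\ge1$,
$$
x_k=\theta^Tz_k,\qquad \hat\theta_k^Tz_k=0,\qquad
\hat\theta_{k+1}=\hat\theta_k+\Gamma(z_k)\psi(x_k)z_k-\nu\Phi(\hat\theta_k-\theta). \tag{14}
$$
Its initial condition is $(x_0,\hat\theta_1)\in\mathbb R^{1+N}$.

**Assumption 1.** The functions $\varphi$ and $\chi$ are continuously differentiable on $\mathbb R$, the true input gain $g$ has no zero, $\varphi(0)\ne0$, and $\varphi'(x)\ne0$ for almost every $x$.

Gaussian radial basis functions, as used in [1], satisfy the conditions on $\varphi$ and $\chi$.

## IV. Worst-case and Closed-loop Analysis

**Theorem 1.** Let $N\ge2$, $\mu,\nu>0$ and $0\le\omega\le1$, and let the rank condition hold. Then:

1. $E(0)=R$.
2. There is a constant $C$, depending only on $\alpha$ and $Q$, such that
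$$C^{-1}(R+\rho)\le E(\omega)\le C(R+\rho).$$
3. For every $\delta>0$ there is $\kappa_0$, depending only on $\alpha$, $Q$ and $\delta$, such that
$$|E(\omega)-\rho|\le\delta\rho\qquad\text{whenever }\kappa\omega\ge\kappa_0 .$$
4. Let $\delta>0$, let the regressor be (11), and suppose $w^Ty_0/A\notin\mathcal Z$. If $\kappa\omega$ exceeds a threshold depending only on $\alpha$, $Q$, $\delta$, $w^Ty_0/A$ and $\|y_0\|/A$, then for one choice of sign
$$\limsup_{k\to\infty}\|y_k\pm\rho v\|\le\delta\rho .$$

*Proof.* See the Appendix.

**Remark 1.** For fixed $\alpha$ and $Q$, Theorem 1 contains two power laws:
$$
\frac{E(\omega)}{R}\sim(\kappa\omega)^{\frac1\alpha}\quad\text{if }\kappa\omega\to\infty\text{ and }\kappa\omega^{1+\alpha}\to0,
$$
$$
\frac{E(1)}{R}\sim\Big(\frac{1-\alpha}{2\alpha}\Big)^{\frac1{1+\alpha}}\Big(\frac{2\alpha}{1+\alpha}\Big)^{\frac1{1-\alpha}}\kappa^{\frac1{1+\alpha}}\quad\text{if }\kappa\to\infty.
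$$
The worst error stays comparable to the chattering amplitude exactly when $\omega\bar\xi_G/(\sigma\bar\xi_C)$ stays bounded. This condition does not involve the learning rate, and it limits the priority that can safely be given to current data.

**Remark 2.** The error in part 4 is essentially a constant bias, so averaging the estimates does not remove it. For $N=2$ the harmful regressor (11) is persistently exciting, while a constant regressor is not.

**Remark 3.** Multiplying $\bar\gamma$ by $b>0$ only rescales the solutions of (8) by $b^{1/(1-\alpha)}$. By part 1, the exact convergence asserted in [1, Theorem 2] fails for every learning rate. The proof there bounds a residual to the power $2\gamma_1$ by the same residual to the power $1+\gamma_1$, which is invalid for small residuals. The results here do not concern Method 1 of [1].

The next theorem shows that no external choice of regressor is needed.

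**Theorem 2.** Let Assumption 1 hold and let $\mu>0$. For almost every $(x_0,\hat\theta_1)$, the loop (13)–(14) has the following properties.

1. If $\nu=0$, it is defined at every step, $x_k\ne0$ for all $k\ge1$, and
$$\sup_k\big(|x_k|+|u_k|+\|\hat\theta_k\|\big)=\infty.$$
2. For every fixed stack, the same supremum, taken over the steps at which the loop is defined, tends to infinity as $\nu\to0$.

*Proof.* See the Appendix.

Theorem 2 does not say which signal is unbounded. In the following case the state converges to zero and the estimate diverges.

**Theorem 3.** Let Assumption 1 hold with $p=q=1$ and $\mu>0$, and let $\varphi$ be bounded and have no zero. Choose $\beta^\circ\in(0,\pi/2)$ with $\sin\beta^\circ<|\theta_g|/\|\theta\|$, and put
$$
z^\circ=\varphi(0)\,[1,\,-\theta_f/\theta_g]^T,\qquad\lambda=\Gamma(z^\circ)\|z^\circ\|^{1+\alpha}\|\theta\|^\alpha .
$$
Consider the initial conditions for which $\hat\theta_1$ makes an angle of at most $\beta^\circ$ with $\theta$ and $\|\hat\theta_1\|\ge\mu\|\theta\|^\alpha/\beta^\circ$. For almost every such initial condition:

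1. If $\nu=0$, then
$$
\|\hat\theta_k\|\sim\frac\lambda2\Big(\frac{4k}{1-\alpha}\Big)^{\frac{1-\alpha}2},\qquad
|x_k|\sim\frac{\|\theta\|\,\|z^\circ\|}{2}\sqrt{\frac{1-\alpha}{k}} . \tag{15}
$$
2. For a fixed stack satisfying the rank condition, the loop is defined at every step when $\nu>0$ is small. As $\nu\to0$, both $\liminf_k\|y_k\|/B_\nu$ and $\limsup_k\|y_k\|/B_\nu$ tend to one, where
$$
B_\nu=\Big[\frac{2(\lambda/2)^{2/(1-\alpha)}}{\nu\sigma_\theta}\Big]^{1/j},\qquad
j=\frac2{1-\alpha}-(1-\alpha),\qquad
\sigma_\theta=\frac{\theta^T\Phi(\theta)}{\|\theta\|^{1+\alpha}} . \tag{16}
$$

*Proof.* See the Appendix.

**Remark 4.** For a small learning rate, the region in Theorem 3 contains a neighborhood of the true parameter. The asymptotic regulation error in (15) is independent of the learning rate and is not square summable.

## V. Examples

Both examples are obtained by direct calculation.

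*Example 1: A one-percent ripple.* Let $\alpha=1/2$, $\bar\xi_G=750$, $\bar\xi_C=1$ and $\bar\gamma=80b/601$, with any $b>0$. Take
$$
\bar d_1=\tfrac14[1,0]^T,\qquad \bar d_2=\tfrac14[0,1]^T,\qquad \bar d(k)=\tfrac14[1,\,-(-1)^k/100]^T .
$$
Then $y_k=b^2[25(-1)^k,\,900]^T$ is an exact solution. Indeed, at even $k$ the two terms in the bracket of (6) are $b[375,\,-3.75]^T$ and $b[0.625,\,3.75]^T$. Their sum times $\bar\gamma$ is $b^2[50,0]^T$, and odd steps are symmetric.

Without the ripple the coordinates decouple, and Lemma 2 gives $\limsup\|y_k\|<40b^2$ for every solution. With the ripple, an error more than 22 times this bound persists. Formula (10), with $4\bar d(k)$ in the role of $a_k$, has $\mu=750\bar\gamma/8$, $\kappa=750$ and $\omega=1/100$. It gives $\rho\approx899.8\,b^2$.

*Example 2: Adaptive regulation.* Let $x_{k+1}=\theta_fe^{-x_k^2}+\theta_gu_k$, with $\theta=[1,1]^T$, $\alpha=1/2$ and $\bar\gamma\bar\xi_G\le1$. Theorem 3 applies with $\beta^\circ=1/2$ to almost every initial condition with $\hat\theta_1$ near $\theta$. Without the memory term,
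$$
|x_k|\sim(2k)^{-1/2},\qquad\|\hat\theta_k\|\sim3^{-3/2}\,\bar\gamma\bar\xi_G\,(8k)^{1/4}.
$$
With a full-rank stack, the ultimate parameter error is asymptotic to a constant times $\bar\xi_C^{-2/7}$ as $\bar\xi_C\to0$.

## VI. Conclusion

In the signed-power law, a moving regressor can convert chattering into a parameter bias even when all data are exact. For a fixed full-rank stack, the worst ultimate error was determined up to constants for all gains, and with its leading constant as $\kappa\omega\to\infty$. For the scalar plants considered, certainty-equivalence feedback produces large signals by itself, so the memory term is needed for boundedness as well as for identification. Nonzero approximation error and closed loops with vector states remain open.

## VII. Appendix: Proofs of the Lemmas and Theorems

### Proof of Lemma 1

The gradient of $y^T\Phi(y)$ is $(1+\alpha)\Phi(y)$, so the identities for $v$ and $\bar v$ are the Lagrange conditions. The first bound in (2) follows from homogeneity. For a unit vector $\xi$, Hölder's inequality gives $\sum_i|\bar d_i^T\xi|\,|\bar d_i^Ty|^\alpha\le\bar\sigma\|y\|^\alpha$. This proves the second bound. Together with $|\psi(r)-\psi(r')|\le2|r-r'|^\alpha$, it also proves the third.

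For (3), put $\Delta_i=\bar d_i^T(y-y')$ and $m_i=|\bar d_i^Ty|+|\bar d_i^Ty'|$, omitting indices with $m_i=0$. Since $\psi'\ge\alpha m_i^{\alpha-1}$ between the two residuals, the left side of (3) is at least
$$
\alpha\sum_i\Delta_i^2m_i^{\alpha-1}\ \ge\ \alpha\,\|\Delta\|_{1+\alpha}^2\big/\|m\|_{1+\alpha}^{1-\alpha},
$$
again by Hölder's inequality. Now use $\|\Delta\|_{1+\alpha}\ge\sigma^{1/(1+\alpha)}\|y-y'\|$, $\|m\|_{1+\alpha}\le\bar\sigma^{1/(1+\alpha)}(\|y\|+\|y'\|)$ and $Q\ge1$. ∎

### Proof of Lemma 2

Discard finitely many terms so that $1\le b_k\le3$. Then $|s_{k+1}|\le|s_k|$ if $|s_k|^{1-\alpha}\ge3/2$, and $|s_{k+1}|>|s_k|$ if $|s_k|^{1-\alpha}<1/2$. The sequence is therefore bounded, and its limit set $\Omega$ is compact with $F(\Omega)=\Omega$.

Let $D(s)=(|s|-1)^2$. Then
$$
D(F(s))-D(s)=(|F(s)|-|s|)\,(|F(s)|+|s|-2).
$$
The two factors have opposite signs, both for $0<|s|<1$ and for $|s|>1$. Thus $D$ strictly decreases except at the fixed points $0,\pm1$. A maximizer of $D$ on $\Omega$ has a preimage in $\Omega$, so it must be one of these fixed points. In particular, $D\le1$ on $\Omega$.

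Suppose $0\in\Omega$. Along the successive record minima of $|s_k|$, one has $s_k\to0$ and $|s_{k-1}|^{1-\alpha}\ge1/2$. Hence $\Omega$ contains some $s\ne0$ with $F(s)=0$. This gives $D(s)>1$, a contradiction. So the maximum of $D$ is zero and $\Omega\subset\{\pm1\}$. Then $s_{k+1}-s_k\to0$, and the sequence converges. ∎

### Proof of Theorem 1

Normalize $\mu=2$ and $A=1$.

*Step 1: Constant regressors.* Let $a_k=a$, and define
$$
G(y)=\frac{2|a^Ty|^{1+\alpha}+\nu\,y^T\Phi(y)}{1+\alpha},\qquad V(y)=\|y\|^2-G(y).
$$
The function $G$ is even and strictly convex, $V$ is radially unbounded, and the update is $y^+=y-\nabla G(y)$. Therefore
$$
V(y^+)-V(y)=-\big[G(-y^+)-G(y)-\nabla G(y)^T(-y^+-y)\big]\le0,
$$
with equality only if $y^+=-y$. Every orbit is thus bounded, and its limit points satisfy $2y=\nabla G(y)$. This implies $2\|y\|^2\le(2+\nu\bar\sigma)\|y\|^{1+\alpha}$, that is, $\|y\|\le R$. For $a=\bar v$, the sequence $(-1)^kR\bar v$ is a solution. This proves part 1, and part 2 for $\omega=0$. From now on, $\omega>0$.

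*Step 2: A clipped Lyapunov function.* Put
$$
h=s_*^\alpha\,\frac{1-\alpha-2\alpha t}{1-\alpha-\alpha t}\in[0,s_*^\alpha).
$$
By (10), either $\epsilon=\omega$ or $h=0$, so $h\omega=h\epsilon$. The function $\zeta\mapsto(\zeta-h)(\zeta-\zeta^{1/\alpha})$ is positive and log-concave on $(h,1)$. Its derivative at $\zeta=s_*^\alpha=(1+t)s_*$ is
$$
ts_*+(s_*^\alpha-h)\Big(1-\frac1{\alpha(1+t)}\Big)=0 .
$$
This point is therefore its maximizer, and (12) gives
$$
(r^\alpha-h)_+\,(r^\alpha-r)\le(s_*^\alpha-h)\,\epsilon\rho\qquad\text{for all }r\ge0. \tag{17}
$$
Define
$$
H(r)=2\int_0^{|r|}\min\{s^\alpha,h\}\,ds,\qquad W_k=\|y_k\|^2-H(a_k^Ty_k).
$$
The function $H$ is even, convex and $2h$-Lipschitz. In particular,
$$
\|y_k\|^2-2\|y_k\|\le W_k\le\|y_k\|^2. \tag{18}
$$

Write $r=a_k^Ty_k$, $r'=a_k^Ty_{k+1}$, $\Phi=\Phi(y_k)$ and $Y=\|y_k\|$. Then
$$
\|y_{k+1}\|^2-Y^2=-2\psi(r)(r+r')-\nu\Phi^T(y_k+y_{k+1}).
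$$
Evenness and convexity give $H(r)-H(r')\le H'(r)(r+r')$. Replacing $a_k$ by $a_{k+1}$ changes $H(r')$ by at most $4h\omega\|y_{k+1}\|=4h\epsilon\|y_{k+1}\|$. Hence
$$
W_{k+1}-W_k\le-\big(2\psi(r)-H'(r)\big)(r+r')-\nu\Phi^T(y_k+y_{k+1})+4h\epsilon\|y_{k+1}\| .
$$
Here $2\psi(r)-H'(r)=2(|r|^\alpha-h)_+\operatorname{sign}(r)$, and
$$
y_k+y_{k+1}=2y_k-2a_k\psi(r)-\nu\Phi,\qquad r+r'=2r-2\|a_k\|^2\psi(r)-\nu a_k^T\Phi .
$$
Using $\|a_k\|\le1$, (2) and (17), one obtains
$$
W_{k+1}-W_k\le4\epsilon\big[(s_*^\alpha-h)\rho+h\|y_{k+1}\|\big]-2\nu\sigma Y^{1+\alpha}+\nu\bar\sigma(4+\nu\bar\sigma)Y^{2\alpha}. \tag{19}
$$

*Step 3: Upper bounds.* Let $L>0$ and $\eta=2(R/L)^{1-\alpha}$ satisfy
$$
(1-Q\eta)L^\alpha>(1+\eta)\rho^\alpha . \tag{20}
$$
Then $L>\rho$, and (8) gives $\|y_{k+1}\|\le(1+\eta)\max\{Y,L\}$. For $Y\ge L$, (12) and (19) yield
$$
W_{k+1}-W_k\le2\nu\sigma Y\big[(1+\eta)\rho^\alpha-(1-Q\eta)Y^\alpha\big],
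$$
which is at most a fixed negative number. For $Y<L$, one has $W_{k+1}\le(1+\eta)^2L^2$. Since $W_k$ is bounded below, the latter bound eventually holds at every step. By (18),
$$
E(\omega)\le(1+\eta)L+2 .
$$

Condition (20) holds for $L=C_1(R+\rho)$ with $C_1=C_1(\alpha,Q)$ large. As $R\ge1$, this proves the upper bound in part 2. Next, $\kappa\ge\kappa\omega$ and
$$
\kappa t=\min\{(\kappa\omega)^{(1+\alpha)/\alpha},\ \kappa(1-\alpha)/(2\alpha)\}.
$$
Thus $\kappa\omega\to\infty$ implies $\rho\to\infty$, $R\to1$ and $\epsilon\to0$. Taking $L=(1+\delta/2)\rho$ proves the upper bound in part 3.

*Step 4: Fast and slow variables.* Let the regressor be (11), and put
$$
\tilde a_k=(-1)^ka_k,\quad s_k=-\tilde a_k^Ty_k,\quad \Pi=I-ww^T,\quad X_k=\Pi y_k/\rho,\quad \tau=2\epsilon/\rho,\quad \hat\Phi=\Phi/\sigma .
$$
Since $\tilde a_{k+1}=-\tilde a_k+2\epsilon v$, (8) and (12) give exactly
$$
X_{k+1}=X_k+\tau\big[\psi(s_k)v-s_*^\alpha\,\Pi\hat\Phi(y_k/\rho)\big], \tag{21}
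$$
$$
s_{k+1}=F(s_k)-2ts_*\,v^TX_{k+1}-2\epsilon s_*^\alpha\,\tilde a_k^T\hat\Phi(y_k/\rho). \tag{22}
$$

On the interval $J=(\alpha^{1/(1-\alpha)},\infty)$, the function $s^\alpha-s$ has negative derivative and $|F'|<1$. Moreover, $\alpha<2\alpha/(1+\alpha)\le s_*^{1-\alpha}\le1$. Let $\mathcal I$ be the segment from $0$ to $v$. It follows that there is $\delta_0=\delta_0(\alpha)\in(0,1)$ such that, for $X\perp w$ within distance $\delta_0$ of $\mathcal I$, the equation
$$
\bar s=F(\bar s)-2ts_*\,v^TX
$$
has a unique solution $\bar s(X)\in J$. This solution is nonincreasing in $v^TX$, with $\bar s(0)=1$ and $\bar s(v)=s_*$. It is Lipschitz and takes values in a compact subinterval of $J$, with bounds depending only on $\alpha$.

On this neighborhood of $\mathcal I$, define
$$
\mathcal V(X)=\bar s(X)^\alpha v-s_*^\alpha\,\Pi\hat\Phi(X).
$$
By (3) and the monotonicity of $\bar s$, there is $c_0=c_0(\alpha,Q)>0$ with
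$$
(X-X')^T(\mathcal V(X)-\mathcal V(X'))\le-c_0\|X-X'\|^2 .
$$
By Lemma 1, $\mathcal V$ is a nonnegative multiple of $v$ on $\mathcal I$, and $\mathcal V(v)=0$. If $X'$ is either $v$ or the point of $\mathcal I$ nearest to $X$, then $(X-X')^T\mathcal V(X')\le0$. For both choices, therefore,
$$
(X-X')^T\mathcal V(X)\le-c_0\|X-X'\|^2. \tag{23}
$$

*Step 5: Tracking.* Assume $\delta\le\delta_0$. Choose $\delta_1>0$ so small that $|s-\bar s(X)|\le\delta_1$ implies $s\in J$, $|F'(s)|\le c_1<1$ and $|s^\alpha-\bar s(X)^\alpha|\le c_0\delta/8$. Below, $o(1)$ refers to $\kappa\omega\to\infty$ and is uniform in $k$. The claim is that, for large $\kappa\omega$, the conditions
$$
\operatorname{dist}(X_k,\mathcal I)\le\delta/2,\qquad|s_k-\bar s(X_k)|\le\delta_1 \tag{24}
$$
pass from $k$ to $k+1$.

Under (24), the identity $s_k=-(-1)^k\sqrt{1-\epsilon^2}\,w^Ty_k-ts_*v^TX_k$ shows that $w^Ty_k$ is bounded. So $y_k/\rho=X_k+o(1)$. By (2), the bracket in (21) is bounded and differs from $\mathcal V(X_k)$ by at most $c_0\delta/4$. For either choice of $X'$ in (23), Young's inequality gives
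$$
\begin{aligned}
\|X_{k+1}-X'\|^2&\le(1-c_0\tau)\|X_k-X'\|^2+c_0\tau\delta^2/16+O(\tau^2)\\
&\le(1-c_0\tau)\|X_k-X'\|^2+c_0\tau\delta^2/4 .
\end{aligned} \tag{25}
$$
With $X'$ the nearest point, this preserves the first condition in (24). Since $X_{k+1}-X_k=o(1)$, (22) gives $|s_{k+1}-\bar s(X_{k+1})|\le c_1\delta_1+o(1)\le\delta_1$. The claim follows.

Once (24) holds, (25) with $X'=v$ gives $\limsup\|X_k-v\|\le\delta/2$. Hence $\limsup\|y_k-\rho v\|\le\delta\rho$.

It remains to reach (24). If $w^Ty_0\notin\mathcal Z$, Lemma 2 shows that $F^k(-w^Ty_0)\to\pm1$. Since (8) is odd, assume that the limit is $1$. Fix $K$ with $|F^K(-w^Ty_0)-1|\le\delta_1/2$. During the first $K$ steps, $y_k$ is bounded in terms of $K$ and $\|y_0\|$. So $X_k=o(1)$, $s_0=-w^Ty_0+o(1)$ and $s_{k+1}=F(s_k)+o(1)$. Thus (24) holds at step $K$ when $\kappa\omega$ is large, which proves part 4.

*Step 6: Lower bounds.* Part 4 with $y_0=-w$ completes part 3. For part 2, note that $E(\omega)\ge E(0)=R$, and take $\kappa_0$ from part 3 with $\delta=1/2$. If $\kappa\omega\ge\kappa_0$, then $E(\omega)\ge\rho/2$. Otherwise $\rho\le(\kappa\omega)^{1/\alpha}\le\kappa_0^{1/\alpha}R$. ∎

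### Proof of Theorem 2

Let $\nu=0$, and define
$$
Z(x,x')=\Big[\varphi^T(x),\ \frac{x'-f(x)}{g(x)}\,\chi^T(x)\Big]^T .
$$
Then $z_k=Z(x_{k-1},x_k)$, $\theta^TZ(x,x')=x'$ and $z^\circ:=Z(0,0)\neq0$. Subscript $x$ denotes the derivative in the first argument.

*Step 1: Preimages of null sets are null.* The closed-loop map $T:(x,\hat\theta)\mapsto(x',\hat\theta')$ is continuously differentiable on the open set $\mathcal U$ where $\hat\theta_g^T\chi(x)\ne0$ and $x'\ne0$. The complement of $\mathcal U$ is null. Indeed, $\chi$ never vanishes, $x'=0$ implies $\hat\theta^TZ(x,0)=0$, and $\varphi\ne0$ almost everywhere because its zeros with nonzero derivative are isolated.

On $\mathcal U$ one has
$$
\hat\theta^TZ(x,x')=0,\qquad\hat\theta'=\hat\theta+U(x,x'),\qquad U=\Gamma(Z)\psi(x')Z .
$$
Suppose the derivative of $T$ annihilates a nonzero vector $(\dot x,\dot\theta)$. The second identity gives $\dot\theta=-U_x\dot x$, so $\dot x\ne0$. The first then gives
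$$
\hat\theta^TZ=0,\qquad\hat\theta^TZ_x=Z^TU_x . \tag{26}
$$
Fix $x$ with $\varphi'(x)\ne0$. Then $Z_x\ne0$, $\theta^TZ_x=0$ and $\theta^TZ=x'\ne0$, so $Z$ and $Z_x$ are linearly independent. Thus (26) confines $\hat\theta$ to a smooth one-parameter family, indexed by $x'\neq0$, of affine subspaces of codimension two. Their union is null.

By Fubini's theorem, $T$ is a local diffeomorphism almost everywhere. Preimages of null sets are therefore null. In particular, almost every orbit remains in $\mathcal U$ forever.

*Step 2: Bounded orbits.* Suppose such an orbit has $x_k$, $u_k$ and $\hat\theta_k$ bounded, and put $\pi_k=\psi(x_k)$. By (14),
$$
\|\hat\theta_{k+1}\|^2=\|\hat\theta_k\|^2+\Gamma(z_k)^2\pi_k^2\|z_k\|^2 .
$$
Here $\Gamma(z_k)$ is bounded away from zero and $\|z_k\|\ge|x_k|/\|\theta\|$. Hence $x_k\to0$ and $z_k\to z^\circ$. The orthogonality in (14) at times $k$ and $k+1$ also gives
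$$
\Gamma(z_k)\|z_k\|^2\,\pi_k=\hat\theta_{k+1}^T(z_k-z_{k+1}). \tag{27}
$$
Since $Z$ is locally Lipschitz and $|x_k|=|\pi_k|^{1/\alpha}=o(|\pi_k|)$, it follows for large $k$ that
$$
|\pi_k|\le\tfrac14\big(|\pi_{k-1}|+|\pi_k|+|\pi_{k+1}|\big).
$$
Summing over finite intervals shows that $\sum_k|\pi_k|<\infty$.

*Step 3: Bounded orbits are exceptional.* For $M\in\mathbb N$ and $r>0$, let $\mathcal B_{M,r}$ be the Borel set of initial conditions whose orbits remain in $\mathcal U$ and satisfy $\sup_k\|\hat\theta_k\|\le M$ and $\sum_{k\ge0}|\pi_k|\le r$. In this step, $o(1)$ refers to $r\to0$ with $M$ fixed. On these orbits,
$$
\sup_k\|z_k-z^\circ\|=o(1),\qquad\sum_k\|z_k-z_{k+1}\|=o(1).
$$

Take two such orbits with the same $x_0$. Denote their differences by $\Delta$, and let $\Lambda=\sum_{k\ge1}|\Delta\pi_k|<\infty$. The Lipschitz constant of $\psi^{-1}$ on $[-r,r]$ is $o(1)$. This and (14) give
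$$
\sum_k\|\Delta z_k\|\le o(1)\Lambda,\qquad\sup_k\|\Delta\hat\theta_k\|\le\|\Delta\hat\theta_1\|+O(\Lambda).
$$
Subtract the two copies of (27) and sum the absolute values. The coefficient of $\pi_k$ is Lipschitz in $z_k$ and bounded away from zero, so
$$
\Lambda\le o(1)\big(\Lambda+\|\Delta\hat\theta_1\|\big).
$$
Hence $\|\Delta z_1\|\le o(1)\|\Delta\hat\theta_1\|$. Subtracting the two relations $\hat\theta_1^Tz_1=0$ now gives
$$
|z^{\circ T}\Delta\hat\theta_1|\le o(1)\|\Delta\hat\theta_1\| .
$$
For a small $r=r(M)$, every line parallel to $(0,z^\circ)$ therefore meets $\mathcal B_{M,r}$ at most once. So this set is null.

By Step 2, every bounded orbit in $\mathcal U$ enters one of the sets $\mathcal B_{M,r(M)}$. By Step 1, the initial conditions of such orbits form a null set. This proves part 1. Part 2 follows because every finite piece of an orbit in $\mathcal U$ depends continuously on $\nu$ at $\nu=0$. ∎

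### Proof of Theorem 3

Take an initial condition for which Theorem 2 holds. Let $B_k=\|\hat\theta_k\|$, let $\beta_k$ be the signed angle from $\theta$ to $\hat\theta_k$, and let $\mathbf n_k$ be $\hat\theta_k/B_k$ rotated through $\pi/2$. Then
$$
z_k=\varphi(x_{k-1})\,[1,\,-\hat\theta_{f,k}/\hat\theta_{g,k}]^T=\pm\|z_k\|\,\mathbf n_k,\qquad
|x_k|=\|\theta\|\,\|z_k\|\,|\sin\beta_k| . \tag{28}
$$
The current-data term in (14) equals $-\zeta_k\mathbf n_k$, where
$$
\zeta_k=\lambda_k\psi(\sin\beta_k),\qquad\lambda_k=\Gamma(z_k)\|z_k\|^{1+\alpha}\|\theta\|^\alpha\le\mu\|\theta\|^\alpha .
$$

*Part 1.* For $\nu=0$,
$$
B_{k+1}^2=B_k^2+\zeta_k^2,\qquad\beta_{k+1}=\beta_k-\arctan(\zeta_k/B_k). \tag{29}
$$
Each angular step points toward zero and has size at most $\beta^\circ$. So $|\beta_k|\le\beta^\circ$ for all $k$. In this sector $\hat\theta_{f,k}/\hat\theta_{g,k}$ is bounded. By (28), $z_k$ and $x_k$ are bounded, and hence so is $u_k$. Since $\varphi$ has no zero, $\inf_k\lambda_k>0$. Theorem 2 now gives $\beta_k\ne0$ and $B_k\to\infty$, while (29) gives $B_k=O(\sqrt k)$.

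The angular steps therefore tend to zero. Outside any fixed neighborhood of $\beta=0$, their size is at least a constant times $k^{-1/2}$. Hence $\beta_k\to0$, and so $x_k\to0$, $z_k\to z^\circ$ and $\lambda_k\to\lambda$.

Define
$$
\ell_k=\Big(\frac{\lambda}{2B_k}\Big)^{\frac1{1-\alpha}},\qquad s_k=\frac{(-1)^k\beta_k}{\ell_k}.
$$
Then $\zeta_k/B_k=(2+o(1))(-1)^k\ell_k\psi(s_k)$, and (29) yields
$$
s_{k+1}=\frac{\ell_k}{\ell_{k+1}}\big[(2+o(1))\psi(s_k)-s_k\big],\qquad
\frac{\ell_k}{\ell_{k+1}}=1+O(\ell_k^2|s_k|^{2\alpha})\to1 .
$$
Because $\ell_k^2|s_k|^{1+2\alpha}=\ell_k^{1-\alpha}|\beta_k|^{1+\alpha}|s_k|^\alpha=o(|s_k|^\alpha)$, this recursion has the form required by Lemma 2. Thus $s_k\to s_\infty\in\{\pm1\}$. Consequently,
$$
\ell_{k+1}^{-2}-\ell_k^{-2}=\ell_k^{-2}\Big[\big(1+\zeta_k^2/B_k^2\big)^{\frac1{1-\alpha}}-1\Big]\to\frac4{1-\alpha}.
$$
So $\beta_k^2\sim\ell_k^2\sim(1-\alpha)/(4k)$. Together with (28) and the definition of $\ell_k$, this gives (15).

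*Part 2.* Keep the definitions of $\ell_k$ and $s_k$, and fix $0<\delta\le1/4$. Since $F'(\pm1)=2\alpha-1$, there is $\delta_1\in(0,1)$ such that, on $|s-s_\infty|\le\delta_1$, the map $F$ is a contraction and $(1-\delta)^j<|s|^{2\alpha}<(1+\delta)^j$. For a large $B^\circ$ and any $\nu$ with $B_\nu\ge4B^\circ$, consider the conditions
$$
B^\circ\le B_k\le2B_\nu,\qquad|s_k-s_\infty|\le\delta_1,\qquad|x_{k-1}|\le(B^\circ)^{-1/2}. \tag{30}
$$
Now $o(1)$ refers to $B^\circ\to\infty$, uniformly in $k$ and $\nu$.

Under (30), $\beta_k=o(1)$, so the control is defined, and $\lambda_k=\lambda+o(1)$. By (16),
$$
\nu\sigma_\theta B_k^{\alpha-1}=2\ell_k^2(B_k/B_\nu)^j .
$$
The vector $\nu\Phi(\hat\theta_k-\theta)$ therefore has norm $O(B_k\ell_k^2)$. Its inner product with $\hat\theta_k$ is $(1+o(1))\nu\sigma_\theta B_k^{1+\alpha}$. Substituting into (14) gives
$$
s_{k+1}=F(s_k)+o(1),\qquad
\frac{B_{k+1}^2}{B_k^2}-1=4\ell_k^2\Big[|s_k|^{2\alpha}-\Big(\frac{B_k}{B_\nu}\Big)^j+o(1)\Big],\qquad
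|x_k|=O(\ell_k).
$$

Fix $B^\circ$ large. The first and third relations preserve the last two conditions in (30). By the second, $B_k$ increases when $B_k\le(1-\delta)B_\nu$ and decreases when $B_k\ge(1+\delta)B_\nu$. For fixed $\nu$, these changes are bounded away from zero. The relative change of $B_k$ in one step is always at most $\delta$. Hence (30) is preserved, and eventually
$$
(1-\delta)^2\le B_k/B_\nu\le(1+\delta)^2 .
$$

By part 1, the orbit with $\nu=0$ has, at some step $K$,
$$
B_K>B^\circ,\qquad |s_K-s_\infty|<\delta_1,\qquad |x_{K-1}|<(B^\circ)^{-1/2}.
$$
By continuity and $B_\nu\to\infty$, (30) holds at step $K$ for all small $\nu$. Finally, $\big|\|y_k\|-B_k\big|\le\|\theta\|$, and $\delta$ was arbitrary. ∎
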